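\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{asm}{Assumption}[section]
\newtheorem{rem}{Remark}[section]

\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Tr}{\operatorname{Tr}}

\title{A short proof of the min--max theorem for asymptotic growth\\
under covariance uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
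This paper gives a short proof of a theorem of Bayraktar and Huang
[\textit{Ann. Appl. Probab.} \textbf{23} (2013) 1817--1840]. Suppose that the
drift of the assets is unknown, and that the eigenvalues of their covariance
matrix lie between two positive, locally H\"older functions $\theta<\Theta$ of
the state. Then the best growth rate that can be guaranteed over a class of
stable models is the generalized principal eigenvalue of a Pucci-type operator.
We work with strict subsolutions on relatively compact sets instead of Dirichlet
eigenfunctions. The proof relies on standard elliptic existence and regularity
theory, but on no result about principal eigenvalues, continuous selections or
recurrence. It does not need the state space to be convex.
\end{abstract}

\section{Introduction}

We consider an investor who wants her wealth to grow as fast as possible in the
long run, but who does not know the drift of the assets and has only bounds on
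their covariance. When the covariance $c$ is known, Kardaras and
Robertson~\cite{KR12} showed that the rate she can guarantee over a class of
stable models is the generalized principal eigenvalue $\lambda^{*,c}$ of
$L^c=\frac12\Tr(cD^2)$. Bayraktar and Huang~\cite{BH13} treated the case where
one only knows that $\theta I\le c\le\Theta I$, for positive, locally H\"older
functions $\theta<\Theta$ on a convex domain. The rate is then the generalized
principal eigenvalue $\lambda^*$ of $F=\sup_cL^c$, and the gradient of an
eigenfunction gives an optimal strategy. Our purpose is to prove their theorem
more simply.

The main difficulty is the identity
\begin{equation}\label{eq:intro}
\lambda^*=\inf_c\lambda^{*,c},
\end{equation}
in which $c$ has to be regular, although the matrix that attains the supremum in
$F$ is in general discontinuous. The proof in~\cite{BH13} starts from the
Dirichlet eigenfunctions of Quaas and Sirakov~\cite{QS08} and shows that they
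are $C^2$ up to the boundary. On a bounded convex domain, one inequality
in~\eqref{eq:intro} is then derived from a maximum principle for small domains
and Perron's method. The other uses the selection theory of Michael and Brown,
a mollification, and boundary estimates that are uniform over a sequence of
linear eigenfunctions. After an exhaustion of the domain, the recurrent
diffusions and the num\'eraire property of~\cite{KR12} give the bound on growth.

We know of no later proof of this theorem. Subsequent work on robust growth,
such as \cite{KR21,IL20}, studies a different problem, with prescribed
covariance and invariant density. On the analytic side, extremal eigenvalue
problems on bounded domains go back to Pucci~\cite{Pucci66} and
Lions~\cite{Lions83}; see also the minimax formula of Armstrong~\cite{Arm09}.
Biswas and Roychowdhury~\cite{BR20} study convex operators on $\R^d$, again
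starting from the eigenfunctions of~\cite{QS08}.

Our proof uses one kind of object throughout. For $G=F$ or $G=L^c$, a
\emph{$\mu$-trap} is a function $v$ that is positive on a relatively compact
open set $U$, vanishes on $\partial U$, and satisfies $Gv+\mu v>0$ on all of
$\bar U$. There are three steps.
\begin{itemize}
\item Because the inequality is strict, a partition of unity turns a trap for
$F$ into a trap for some $L^c$ with $c$ smooth. The number $\mu$ does not change,
so there is no error to estimate.
\item A monotone iteration either converges to a positive solution, or produces
a trap after finitely many steps. Hence the generalized principal eigenvalue is
the infimum of those $\mu$ for which a trap exists.
\item A $\mu$-trap for $L^c$ defines a model that confines the assets to
$\bar U$ and whose density process is at most $Ke^{\mu t}$. By Markov's
inequality, no wealth process grows at a rate above $\mu$ in that model.
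\end{itemize}
None of the ingredients of~\cite{BH13} listed above is needed, and neither is
convexity. Besides the weak maximum principle, we take from elliptic theory only
the solvability of $Gu=f$ and the usual interior estimates. They are stated in
Section~\ref{sec:reg} and say nothing about eigenvalues; the proof
in~\cite{BH13} rests on this regularity theory as well.

Several of the ideas are borrowed. The link between principal eigenvalues,
subsolutions and the maximum principle is classical; see \cite{BNV94,BR15}. For
linear operators, the conclusion of the second step is a form of a well-known
criterion recalled in \cite[Section~2]{Pin05}. Monotone iteration was applied to
nonlinear eigenvalue problems by Birindelli and Demengel~\cite{BD07}. There, and
in \cite[Proposition~3.2]{BCPR15}, an unbounded sequence is renormalized and a
limit is taken. Here we subtract a fixed function from a single iterate. The use
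of confined diffusions as unfavorable models, and the lower bound by It\^o's
formula, come from \cite{KR12,BH13}. Our density process is the exponential
functional familiar from the work of Donsker and Varadhan~\cite{DV75}.

Section~\ref{sec:setup} describes the market and the problem.
Section~\ref{sec:minmax} contains the proofs. Identity~\eqref{eq:intro} and the
existence of an eigenfunction are in Theorem~\ref{thm:eig}, and the min--max
result is Theorem~\ref{thm:main}.

\subsection{Notation}
\begin{itemize}
\item $\bS^d$ is the space of symmetric $d\times d$ matrices with its usual
order, and $I$ is the identity.
\item A domain is a connected open set. We write $D'\Subset D$ if the closure of
$D'$ is a compact subset of $D$.
\item $\|\cdot\|_{C^{k,\beta}(D)}$ is the full H\"older norm, supremum norms
included.
\end{itemize}

\section{The set-up}\label{sec:setup}

The model is that of~\cite{BH13}. We are given a domain $E\subseteq\R^d$, an
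initial state $x_0\in E$, and functions $\theta,\Theta\colon E\to(0,\infty)$.
All results are proved under the following hypothesis.

\begin{asm}\label{asm}
(i) $\theta,\Theta\in C^{0,\alpha}_{\mathrm{loc}}(E)$ for some
$\alpha\in(0,1]$, and $\theta<\Theta$ everywhere.

(ii) $E$ is the union of bounded domains $E_1\Subset E_2\Subset\cdots$ with
$C^{2,\alpha'}$ boundaries, for some $\alpha'\in(0,1]$.
\end{asm}

In~\cite{BH13} the sets $E_n$, and therefore $E$, are also convex. After
discarding finitely many $E_n$, we may assume that $x_0\in E_1$. Put
\[
\A(x):=\{A\in\bS^d\mid\theta(x)I\le A\le\Theta(x)I\}.
\]
The set $\C$ of admissible covariances consists of all
$c\in C^{1,\alpha}_{\mathrm{loc}}(E;\bS^d)$ with $c(x)\in\A(x)$ for every
$x\in E$.

\subsection{The generalized martingale problem}

Let $E\cup\{\triangle\}$ be the one-point compactification of $E$. For a
continuous path in this space, let $\zeta_n$ be the exit time from $E_n$ and
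$\zeta:=\lim_n\zeta_n$. The sample space $\Omega$ consists of the continuous
paths that stay at $\triangle$ from time $\zeta$ on. We denote by $X$ the
coordinate process and by $(\B_t)$ its natural filtration, and we set
$\F_t:=\B_{t+}$ and $\F:=\sigma(X_t,\,t\ge0)$.

For $c\in\C$, let $L^cu:=\frac12\Tr(cD^2u)$. By
\cite[Theorem~1.13.1]{Pinsky95}, the generalized martingale problem for $L^c$
has a unique solution $\Q^c$ started at $x_0$. Under $\Q^c$, each
$X_{\cdot\wedge\zeta_n}$ is a continuous $(\F_t)$-martingale with quadratic
covariation $\int_0^{\cdot\wedge\zeta_n}c(X_s)\,ds$. We use no other property of
$\Q^c$.

\subsection{Asymptotic growth rate}

The possible models are the probability measures in
\[
\Pi:=\bigl\{\P\bigm|\P[\zeta<\infty]=0,\text{ and for some }c\in\C,\
\P|_{\F_t}\ll\Q^c|_{\F_t}\text{ for all }t\ge0\bigr\}.
\]
A predictable $\R^d$-valued process $\pi$ belongs to the set $\V$ of admissible
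strategies if, under every $\Q^c$, it is $X$-integrable on each $[0,\zeta_n]$
and, for every $t$, the wealth
\[
V^\pi_t:=1+\int_0^t\pi_s'\,dX_s
\]
is a.s.\ strictly positive on $\{t<\zeta\}$.

\begin{rem}
The restriction to $t<\zeta$ is implicit in~\cite{BH13}. Prices are not defined
from time $\zeta$ on, and the verification of admissibility given there concerns
only measures under which $\zeta=\infty$.
\end{rem}

For $\P\in\Pi$ and an adapted process $Y$, let
$\P\text{-}\liminf_{t\to\infty}Y_t$ be the $\P$-essential supremum of the
$\F$-measurable $\chi$ such that $\P[Y_t\ge\chi]\to1$ as $t\to\infty$. The growth
rate of $\pi\in\V$ under $\P$ is
\[
g(\pi;\P):=\sup\Bigl\{\gamma\in\R\Bigm|
\P\text{-}\liminf_{t\to\infty}\bigl(t^{-1}\log V^\pi_t\bigr)\ge\gamma,\
\P\text{-a.s.}\Bigr\}.
\]

\subsection{The problem}

The task is to compute $\sup_{\pi\in\V}\inf_{\P\in\Pi^*}g(\pi;\P)$ and to find a
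maximizer. The class $\Pi^*\subseteq\Pi$ of stable models is the one
from~\cite{BH13}. It depends on an eigenfunction, so we define it in
Theorem~\ref{thm:main}.

\section{The min--max result}\label{sec:minmax}

For a $C^2$ function $u$, put
\[
Fu(x):=\tfrac12\max_{A\in\A(x)}\Tr\bigl(AD^2u(x)\bigr).
\]
As in~\cite{BH13}, the generalized principal eigenvalues on $E$ are defined by
\begin{align*}
H_\lambda&:=\{\eta\in C^2(E)\mid\eta>0,\ F\eta+\lambda\eta\le0\},&
\lambda^*&:=\sup\{\lambda\mid H_\lambda\ne\varnothing\},\\
H^c_\lambda&:=\{\eta\in C^2(E)\mid\eta>0,\ L^c\eta+\lambda\eta=0\},&
\lambda^{*,c}&:=\sup\{\lambda\mid H^c_\lambda\ne\varnothing\}.
\end{align*}
We treat the two cases together: \emph{from now on, $G$ stands for $F$ or for
$L^c$ with $c\in\C$.} In both cases $Gu(x)$ is nondecreasing in $D^2u(x)$, and
for constants $s\ge0$ and $b\in\R$,
\begin{equation}\label{eq:sub}
G(su+b)=sGu,\qquad G(u-v)\ge Gu-Gv.
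\end{equation}
Moreover, for each $u$ there is a Borel matrix field $a$ such that
\begin{equation}\label{eq:lin}
Gu=\tfrac12\Tr(aD^2u),\qquad a(x)\in\A(x).
\end{equation}
Indeed, for $G=F$ take
$a=\theta I+(\Theta-\theta)\mathbf 1_{(0,\infty)}(D^2u)$.
Applying~\eqref{eq:sub}, \eqref{eq:lin} and the weak maximum principle
\cite[Theorem~3.1]{GT01} to $u-v$, we get, for $u,v\in C^2(\bar E_n)$,
\begin{equation}\label{eq:comp}
Gu\ge Gv\text{ in }E_n\ \text{ and }\ u\le v\text{ on }\partial E_n
\quad\Longrightarrow\quad u\le v\text{ in }E_n.
\end{equation}

\subsection{Regularity}\label{sec:reg}

On each $D\Subset E$ we can write $Gu=G(x,D^2u)$, where $G(x,M)$ is convex and
uniformly elliptic in $M$, $G(x,0)=0$, and
$|G(x,M)-G(y,M)|\le C_D\|M\|\,|x-y|^\alpha$. The following published results
therefore apply.

\begin{itemize}
\item[(E1)] \emph{Solvability} \cite[Theorem~1.2]{Saf88}. For every Lipschitz
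function $f$ on $\bar E_n$, there is $u\in C^2(\bar E_n)$ with $Gu=f$ in $E_n$
and $u=0$ on $\partial E_n$.

\item[(E2)] \emph{The Krylov--Safonov estimates}
\cite[Corollaries~9.24 and~9.25]{GT01}. Let $D'\Subset D\Subset E$ be domains
containing $x_0$, and let $\Lambda>0$. There are $C,\beta>0$ such that every
positive $u\in C^2(D)$ with $|Gu|\le\Lambda u$ satisfies
\[
\inf_{D'}u\ge C^{-1}u(x_0),\qquad\|u\|_{C^{0,\beta}(D')}\le Cu(x_0).
\]

\item[(E3)] \emph{The Evans--Krylov--Caffarelli estimate}
\cite[Theorems~6.6 and~8.1]{CC95}. Let $D'\Subset D\Subset E$ be domains. For
every sufficiently small $\beta>0$ there is $C$ such that, for all
$u\in C^2(D)$,
\[
\|u\|_{C^{2,\beta}(D')}\le C\Bigl(\sup_D|u|+\|Gu\|_{C^{0,\beta}(D)}\Bigr).
\]
\end{itemize}

The results quoted in (E2) are the H\"older estimate and the Harnack inequality
for linear equations with measurable coefficients, used along chains of balls.
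They apply because, by~\eqref{eq:lin}, $u$ solves $\frac12\Tr(aD^2u)+qu=0$, where
$q:=-Gu/u$ satisfies $|q|\le\Lambda$.

\subsection{Relation between traps for $F$ and traps for $L^c$}

\begin{defn}
Let $\mu>0$. A \emph{$\mu$-trap} for $G$ is a pair $(U,v)$, where $U\Subset E$ is
an open set containing $x_0$, the function $v$ is $C^2$ in a neighborhood of
$\bar U$, and
\[
v>0\text{ in }U,\qquad v=0\text{ on }\partial U,\qquad
Gv+\mu v>0\text{ on }\bar U.
\]
We set $\mu(G):=\inf\{\mu>0\mid G\text{ has a $\mu$-trap}\}$.
\end{defn}

No regularity of $\partial U$ is required. A trap remains a trap when $\mu$ is
increased, so $G$ has a $\mu$-trap for every $\mu>\mu(G)$.

\begin{lem}\label{lem:basic}
{\rm(i)} $\mu(G)<\infty$.

{\rm(ii)} If $\eta\in C^2(E)$ is positive and $G\eta+\lambda\eta\le0$, then
$\lambda\le\mu(G)$.
\end{lem}

\begin{proof}
(i) Let $U\Subset E$ be a ball of radius $r$ centered at $x_0$, and let
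$v(x):=e^{-\kappa|x-x_0|^2}-e^{-\kappa r^2}$. By~\eqref{eq:lin}, for large
$\kappa$,
\[
Gv\ge\kappa e^{-\kappa r^2}(2\kappa r^2\theta-d\,\Theta)>0
\quad\text{on }\partial U.
\]
Hence $v$ is bounded away from zero on the compact set $\bar U\cap\{Gv\le0\}$,
and $(U,v)$ is a $\mu$-trap for large $\mu$.

(ii) Let $(U,v)$ be a $\mu$-trap. The number $s:=\max_{\bar U}(v/\eta)$ is
positive, so it is attained at some $y\in U$. Then $v(y)=s\eta(y)$ and
$D^2v(y)\le sD^2\eta(y)$. At the point $y$, therefore,
\[
0<Gv+\mu v\le s(G\eta+\mu\eta)\le s(\mu-\lambda)\eta,
\]
which gives $\lambda<\mu$.
\end{proof}

\begin{lem}\label{lem:select}
Every $\mu$-trap for $F$ is a $\mu$-trap for $L^c$, for some $c\in\C$ of class
$C^\infty$. Consequently, $\mu(F)=\inf_{c\in\C}\mu(L^c)$.
\end{lem}

\begin{proof}
Let $(U,v)$ be a $\mu$-trap for $F$, and let $y\in E$. Since
$\theta(y)<\Theta(y)$, the matrices with all eigenvalues in the open interval
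$(\theta(y),\Theta(y))$ are dense in $\A(y)$. Pick such a matrix $A_y$; if
$y\in\bar U$, pick it so that $\frac12\Tr(A_yD^2v(y))+\mu v(y)>0$. By continuity,
$y$ has an open neighborhood $N_y\subseteq E$, disjoint from $\bar U$ if
$y\notin\bar U$, such that
\[
A_y\in\A(x)\ \text{ for }x\in N_y,\qquad
\tfrac12\Tr(A_yD^2v)+\mu v>0\ \text{ on }N_y\cap\bar U.
\]
Take a locally finite smooth partition of unity $(\rho_i)$ on $E$ with
$\operatorname{supp}\rho_i\subseteq N_{y_i}$, and set $c:=\sum_i\rho_iA_{y_i}$.
Both displayed conditions are preserved under convex combinations of the
matrices. So $c\in\C$ and $L^cv+\mu v>0$ on $\bar U$.

Conversely, every $\mu$-trap for $L^c$ is one for $F$, because $Fv\ge L^cv$.
\end{proof}

\subsection{Relation between $\lambda^*$ and $\lambda^{*,c}$}

We now show that the bound in Lemma~\ref{lem:basic}(ii) is attained.

\begin{prop}\label{prop:exist}
There is a positive $\eta\in C^2(E)$ with $G\eta+\mu(G)\eta=0$.
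\end{prop}

\begin{proof}
If $\mu(G)=0$, take $\eta\equiv1$. Otherwise fix $n$ and numbers
$0<\lambda<\mu<\mu(G)$. Using (E1), define $w_k\in C^2(\bar E_n)$ by
\[
w_0\equiv1,\qquad Gw_{k+1}=-\lambda w_k\ \text{ in }E_n,\qquad
w_{k+1}=1\ \text{ on }\partial E_n.
\]
We have $Gw_0\ge Gw_1$, and $w_{k-1}\le w_k$ implies $Gw_k\ge Gw_{k+1}$.
By~\eqref{eq:comp} and induction, $1=w_0\le w_1\le w_2\le\cdots$. In particular
\begin{equation}\label{eq:wk}
-\lambda w_k\le Gw_k\le0,
\end{equation}
so (E2) applies to $w_k$ with constants independent of $k$.

\smallskip
\emph{Step 1: The sequence $w_k(x_0)$ is bounded.} Suppose not. Then
$w_k\to\infty$ uniformly on compact subsets of $E_n$, by (E2). Use (E1) to find
$\psi\in C^2(\bar E_n)$ with $G\psi=-3\mu$ in $E_n$ and $\psi=0$ on
$\partial E_n$, and put
\[
v_k:=w_k-\psi-2.
\]
By~\eqref{eq:sub} and~\eqref{eq:wk}, $Gv_k\ge-\lambda w_k+3\mu$. Hence
\[
Gv_k+\mu v_k\ge(\mu-\lambda)w_k+\mu(1-\psi)\quad\text{in }E_n.
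\]
The right-hand side is positive wherever $\psi<1$. The set $\{\psi\ge1\}$ is a
compact subset of $E_n$, so for large $k$ the right-hand side is positive there
too, and also $v_k(x_0)>0$. Since $v_k=-1$ on $\partial E_n$, we have
$U:=\{v_k>0\}\Subset E_n$. Thus $(U,v_k)$ is a $\mu$-trap, contradicting
$\mu<\mu(G)$.

\smallskip
\emph{Step 2: Passing to the limit.} By Step~1 and (E2), the functions $w_k$, and
hence $Gw_{k+1}=-\lambda w_k$, are bounded in a H\"older norm on each compact
subset of $E_n$. By (E3) and the Arzel\`a--Ascoli theorem, the increasing
sequence $w_k$ converges in $C^2_{\mathrm{loc}}(E_n)$. Its limit $w\ge1$ solves
$Gw+\lambda w=0$ in $E_n$.

This works for every $n$ and every $\lambda\in(0,\mu(G))$. Choose
$\lambda_n\in(0,\mu(G))$ tending to $\mu(G)$, which is finite by
Lemma~\ref{lem:basic}(i). We obtain positive solutions of
$G\eta_n+\lambda_n\eta_n=0$ in $E_n$, which we normalize by $\eta_n(x_0)=1$. For
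fixed $m$, (E2) and (E3) show that the $\eta_n$ with $n\ge m+2$ are bounded away
from zero on $E_m$ and bounded in $C^{2,\beta}(E_m)$, for some
$\beta=\beta(m)>0$. A diagonal subsequence converges in $C^2_{\mathrm{loc}}(E)$
to the required $\eta$.
\end{proof}

The next result contains Theorem~3.2 of~\cite{BH13} and the existence statement
in Proposition~3.4 there.

\begin{theorem}\label{thm:eig}
Under Assumption~\ref{asm},
\[
\lambda^*=\mu(F)=\inf_{c\in\C}\lambda^{*,c}\in[0,\infty),
\]
and $H_{\lambda^*}$ contains a solution of $F\eta+\lambda^*\eta=0$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:basic}(ii) gives $\lambda^*\le\mu(F)$ and
$\lambda^{*,c}\le\mu(L^c)$. Proposition~\ref{prop:exist} gives the reverse
inequalities and the solution. Now apply Lemmas~\ref{lem:basic}(i)
and~\ref{lem:select}.
\end{proof}

\subsection{Application}

It remains to turn a trap into a model that is unfavorable to the investor.

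\begin{prop}\label{prop:model}
Let $c\in\C$, and let $(U,v)$ be a $\mu$-trap for $L^c$. There is $\P\in\Pi$
under which $X$ never leaves $\bar U$ and $g(\pi;\P)\le\mu$ for all $\pi\in\V$.
\end{prop}

\begin{proof}
\emph{Step 1: Constructing $\P$.} Scale $v$ so that $v(x_0)=1$, and put
$K:=\max_{\bar U}v$. Let $\tau$ be the exit time of $X$ from $U$, and define
\[
Z_t:=v(X_t)\exp\Bigl(-\int_0^t\frac{L^cv}{v}(X_s)\,ds\Bigr)\ \text{ for }t<\tau,
\qquad Z_t:=0\ \text{ for }t\ge\tau.
\]
Since $-L^cv/v<\mu$ in $U$,
\begin{equation}\label{eq:Z}
0<Z_t\le e^{\mu t}v(X_t)\le Ke^{\mu t}\quad\text{for }t<\tau.
\end{equation}
For $j\ge2$, let $\tau_j$ be the exit time from $\{x\in U\mid v(x)>1/j\}$. By
It\^o's formula, $Z_{\cdot\wedge\tau_j}$ is a local $\Q^c$-martingale, and
by~\eqref{eq:Z} it is a martingale. On $\{t<\tau\}$ we have $\tau_j>t$ for large
$j$, while on $\{\tau\le t\}$ we have $Z_{t\wedge\tau_j}\le e^{\mu t}/j$. Hence
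$Z_{t\wedge\tau_j}\to Z_t$ boundedly, and $Z$ is a $\Q^c$-martingale with
$Z_0=1$.

Under the probability measure $Z_T\,d\Q^c$, the path $(X_t)_{t\le T}$ stays in
$U$. Its laws on $C([0,T];\R^d)$ are consistent as $T$ varies, so they extend to
a law $\P$ on $C([0,\infty);\R^d)$; see \cite[Theorem~1.3.5]{SV79}. This law is
carried by $C([0,\infty);\bar U)\subseteq\Omega$. For
$A\in\F_t\subseteq\B_{t+1}$,
\[
\P[A]=\E^{\Q^c}[Z_{t+1}\mathbf 1_A]=\E^{\Q^c}[Z_t\mathbf 1_A].
\]
Thus $\P\in\Pi$.

\smallskip
\emph{Step 2: Bounding the growth rate.} Let $\pi\in\V$. Since $\tau\le\zeta_n$
for some $n$, the process $V^\pi_{\cdot\wedge\tau}$ is a nonnegative continuous
local $\Q^c$-martingale, and hence a supermartingale. By~\eqref{eq:Z},
\[
\E^{\P}[V^\pi_t]=\E^{\Q^c}[Z_tV^\pi_{t\wedge\tau}]\le Ke^{\mu t}.
\]
Put $Y_t:=t^{-1}\log V^\pi_t$ and let $\gamma>\mu$. Markov's inequality gives
$\P[Y_t\ge\gamma]\le Ke^{(\mu-\gamma)t}\to0$. So whenever $\P[Y_t\ge\chi]\to1$,
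\[
\P[\chi\ge\gamma]\le\P[Y_t<\chi]+\P[Y_t\ge\gamma]\to0.
\]
It follows that $\P\text{-}\liminf_{t\to\infty}Y_t\le\gamma$ a.s., so
$g(\pi;\P)\le\gamma$. Let $\gamma\downarrow\mu$.
\end{proof}

We can now prove Theorem~3.3 of~\cite{BH13}. Recall that $H_{\lambda^*}$ is
nonempty, by Theorem~\ref{thm:eig}.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{asm} hold, and let $\eta^*$ be any element of
$H_{\lambda^*}$ with $\eta^*(x_0)=1$. Put
$\pi^*_t:=e^{\lambda^*t}\nabla\eta^*(X_t)\mathbf 1_{\{t<\zeta\}}$ and
\[
\Pi^*:=\Bigl\{\P\in\Pi\Bigm|
\P\text{-}\liminf_{t\to\infty}\bigl(t^{-1}\log\eta^*(X_t)\bigr)\ge0,\
\P\text{-a.s.}\Bigr\}.
\]
Then $\pi^*\in\V$, $g(\pi^*;\P)\ge\lambda^*$ for every $\P\in\Pi^*$, and
\[
\lambda^*=\sup_{\pi\in\V}\inf_{\P\in\Pi^*}g(\pi;\P)
=\inf_{\P\in\Pi^*}\sup_{\pi\in\V}g(\pi;\P).
\]
\end{theorem}

\begin{proof}
The process $\pi^*$ is predictable and bounded on each $[0,t\wedge\zeta_n]$. For
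$c\in\C$ we have $L^c\eta^*+\lambda^*\eta^*\le F\eta^*+\lambda^*\eta^*\le0$. By
It\^o's formula, $\Q^c$-a.s.\ on $\{t<\zeta\}$,
\[
V^{\pi^*}_t=e^{\lambda^*t}\eta^*(X_t)
-\int_0^te^{\lambda^*s}(L^c\eta^*+\lambda^*\eta^*)(X_s)\,ds
\ge e^{\lambda^*t}\eta^*(X_t)>0.
\]
Hence $\pi^*\in\V$. By local absolute continuity,
$t^{-1}\log V^{\pi^*}_t\ge\lambda^*+t^{-1}\log\eta^*(X_t)$ a.s.\ under every
$\P\in\Pi$. So $g(\pi^*;\P)\ge\lambda^*$ for every $\P\in\Pi^*$.

Now let $\mu>\lambda^*$. By Theorem~\ref{thm:eig} and Lemma~\ref{lem:select},
some $L^c$ has a $\mu$-trap $(U,v)$. The measure given by
Proposition~\ref{prop:model} belongs to $\Pi^*$, because $\log\eta^*$ is bounded
on $\bar U$. Therefore
\[
\lambda^*\le\sup_{\pi\in\V}\inf_{\P\in\Pi^*}g(\pi;\P)
\le\inf_{\P\in\Pi^*}\sup_{\pi\in\V}g(\pi;\P)\le\mu.
\]
Letting $\mu\downarrow\lambda^*$ completes the proof.
\end{proof}

\begin{rem}
The upper bound uses only models with a $C^\infty$ covariance under which $X$
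stays in a compact subset of $E$. Both min--max equalities therefore hold for
every subclass of $\Pi^*$ that contains these models.
\end{rem}

\end{document}
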